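# Sparse attention under Adam: a fourth-root law and a critical context length

Claude

*Autonomous unpublished manuscript*

## Abstract

Zucchet et al. explain the emergence of sparse attention with a toy model trained by gradient flow, in which long contexts delay emergence and repetition brings it forward. We ask whether, under Adam, the data also decide *whether* emergence happens. We determine the asymptotic law of the emergence time of their model, from Gaussian initialization, in the small learning rate limit of minibatch Adam. In dimension $d$ there is a critical context length $T\asymp d^3$. Below it, the plateau grows as $T^{1/4}$, with an explicit constant. Far above it, half of all initializations never learn sparse attention if Adam's stabilizer $\epsilon$ is zero, and they wait for at least a multiple of $1/\epsilon$ if it is small. Gradient flow succeeds from every initial weight matrix. The two forms of repetition turn out to play different roles. Having $B$ copies of the relevant token in the context multiplies the critical length by $B^2$. Repetition across samples speeds up the successful runs and leaves the probability of success unchanged.

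---

Transformers often acquire an ability abruptly, when an attention head finds the few tokens that matter. Zucchet, D'Angelo, Lampinen and Chan [1] isolated this phenomenon in a single-location linear regression task. By linearizing gradient flow, they estimated a plateau length of order $\sqrt d\,T$, which both in-context and cross-sample repetition reduce. Their experiments also show that Adam [2] changes the exponents, an effect that their theory does not cover.

We solve their model under Adam and obtain two results.

- We derive the distribution of the emergence time over initializations (Section 2.2). Its scale is $T^{1/4}$, and it acquires an atom at infinity when $T$ reaches order $d^3$.
- We show that in-context repetition reduces the mass of this atom, whereas cross-sample repetition only rescales time (Section 2.3).

Speed and reliability of emergence are thus separate quantities, and they respond differently to the optimizer and to the data.

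## 1 Motivation

**Is emergence only a matter of time?** Models that differ only in their random seed can end training with or without a given ability [3]. Baherwani et al. [4] trace this variability to the learning of sparse attention patterns, and find that lengthening the context can halt progress within their training budget. In the model of [1], gradient flow always finds the relevant token (Proposition 3). The optimizer is a natural candidate for the missing ingredient.

**What does Adam change?** The gradient of an attention score is proportional to the attention that the token already receives. This factor makes gradient flow slow, but it also limits how quickly a token can be suppressed by mistake. Adam divides it out. Whether this helps or hurts depends on a race between the attention scores and the output weights.

**Are the two forms of repetition interchangeable?** In the theory of [1], each divides the plateau length by some factor. Once failure is possible, we can also ask which of them improves the odds.

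## 2 Emergence in single-location regression under Adam

### 2.1 The task, the model and the optimizer

We use the task and model of [1]. A sequence has $T$ tokens in $\mathbb R^d$. The first $n=T-B$ are independent $\mathcal N(0,\mathrm{Id}/d)$ distractors. The last $B$ all equal an independent relevant token $z$ (in-context repetition). With probability $p$ we have $z=e_1$ (cross-sample repetition), and otherwise $z\sim\mathcal N(0,\mathrm{Id}/d)$. The target, prediction and loss are
$$y^*=W^*z,\qquad y=W\sum_{k=1}^T\operatorname{softmax}(a)_k\,x_k,\qquad L=\tfrac12\mathbb E|y-y^*|^2 .$$

Let $\hat g$ be the gradient with respect to $\theta=(a,W)$ on a fresh batch of $b$ sequences. We study the **Adam flow**
$$\dot\theta=-\frac{\mathbb E\hat g}{\sqrt{\mathbb E\hat g^2}+\epsilon},\tag{1}$$
with all operations taken coordinatewise. The loss is non-increasing along (1). This is a standard description of Adam [5–7], and it is exact in the following limit.

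**Proposition 1.** *Fix the task, $\theta(0)$, $\epsilon\ge0$, $\beta_1\in[0,1)$, and a time $t$ up to which the denominators in (1) do not vanish. Let the learning rate $\eta\to0$ and $\beta_2\to1$, with $\eta=o((1-\beta_2)^{3/2})$. Then the Adam iterates satisfy $\max_{k\le t/\eta}|\theta_k-\theta(k\eta)|\to0$ in probability.*

We let $d\to\infty$ with $b$, $\sigma>0$ and a small $\vartheta>0$ fixed, under three assumptions.

1. **Initialization.** We start from $a=0$ and from a matrix $W_0$ with independent $\mathcal N(0,\sigma^2/d)$ entries.
2. **Target.** Every entry of $W^*$ is $\pm d^{-1/2}$, with arbitrary signs. In particular its columns have unit norm, as in [1].
3. **Scaling.** We have $p\le d^{-\vartheta}$ and $B^2(1+pd)^2d^{1+\vartheta}\le T\le d^{1/\vartheta}$. Either $\epsilon=0$ or $e^{-\sqrt d}\le\epsilon\le(Td)^{-2}$.

By symmetry the scores take only two values. Let $\Delta=a_T-a_1$, and let $A$ be the total attention on the relevant token. The attention output is then
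$$\bar x=\nu\,(hz+\zeta),\qquad \nu=\frac{1-A}{\sqrt n},\qquad h=\frac A\nu=\frac{B}{\sqrt n}e^{\Delta},$$
where $\zeta\sim\mathcal N(0,\mathrm{Id}/d)$ is independent of $z$. Thus $h$ is the signal-to-noise ratio of the head, and it starts near zero. Fix any $H\ge1$. The **emergence time** $\tau$ is the first time at which $h=H$.

### 2.2 Adam shortens the plateau but can make it permanent

Write $\Sigma=\mathbb E zz^\top$ and $\langle X,Y\rangle_\Sigma=\operatorname{tr}(X\Sigma Y^\top)$. Define
$$\Gamma=\sqrt{1+p^2(d-1)},\qquad \tau_0=\frac1\Gamma\sqrt{\frac{2\sigma}{bB}}\Big(\frac nd\Big)^{1/4},\qquad \lambda=\Big(\frac{\sigma^2n}{4B^2d^3}\Big)^{1/4}.\tag{2}$$
Assumption 3 gives $n\sim T$. The normalized initial overlap $Z=d\langle W^*,W_0\rangle_\Sigma/(\sigma\Gamma)$ is a standard Gaussian. For $\gamma>-1$, set
$$\Theta(\gamma)=\int_0^\infty\frac{du}{1+2\gamma u+u^2}.$$
This equals $\arccos\gamma/\sqrt{1-\gamma^2}$ for $|\gamma|<1$, and $\operatorname{arccosh}\gamma/\sqrt{\gamma^2-1}$ for $\gamma>1$.

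**Theorem 2.** *Under Assumptions 1–3, with probability $1-o(1)$ over $W_0$, the Adam flow behaves as follows.*

*(i) If $\lambda Z>-1$, then $\tau=(1+o(1))\,\tau_0\,\Theta(\lambda Z)$, and $L=\frac12+o(1)$ up to time $\tau$.*

*(ii) If $\lambda Z>-1$ and $p=0$, then for any fixed $\delta\in(0,1)$ the loss is below $\delta$ from time $\tau+O(\log d)=(1+o(1))\tau$ onwards.*

*(iii) If $\lambda Z\le-1$ and $\epsilon=0$, then $\tau=\infty$ and $L\ge\frac12$ at all times. Moreover $A\to0$ and $W\to0$ as $t\to\infty$.*

*(iv) If $\lambda Z\le-1$ and $\epsilon>0$, then $\tau\ge1/(\epsilon T^2d^2)$.*

For $\epsilon=0$, with $\Phi$ the standard Gaussian distribution function, it follows that
$$\mathbb P(\text{sparse attention never emerges})=\Phi\bigg(-\Big(\frac{4B^2d^3}{\sigma^2T}\Big)^{1/4}\bigg)+o(1).\tag{3}$$
There are three regimes.

| Context length | Limiting failure probability | Emergence time of successful runs |
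|---|---|---|
| $T\ll B^2d^3$ | $0$ | $\dfrac\pi\Gamma\sqrt{\dfrac{\sigma}{2bB}}\,(T/d)^{1/4}$ |
| $T\asymp B^2d^3$ | $\Phi(-1/\lambda)$ | $\tau_0\,\Theta(\lambda Z)$ |
| $T\gg B^2d^3$ | $1/2$ | $\dfrac{2\sqrt{d/b}}{\Gamma Z}\log\lambda$ |

In the last regime, successful runs depend only logarithmically on $T$. A scaling law fitted to those runs alone would suggest that long contexts have become almost free.

**The mechanism.** We give the intuition here and the proof in Appendix A. Under (1), each parameter moves at about the signal-to-noise ratio of its gradient. For the weights, this ratio is proportional to $h\propto e^\Delta/\sqrt T$. For the relevant score, it is proportional to the overlap of $W$ with $W^*$, with no factor depending on $T$. The overlap therefore acts as the velocity of $\Delta$. With time measured in units of $\tau_0$,
$$\Delta''=2e^{\Delta},\qquad\Delta(0)=0,\qquad\Delta'(0)=2\lambda Z .$$
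An acceleration of order $T^{-1/2}$ covers a unit distance in time $T^{1/4}$, which explains the exponent. Since the force decays exponentially as $\Delta$ decreases, there is also a finite escape velocity. If $\Delta'(0)\le-2$, the head stops looking at the relevant token before the weights have corrected their sign.

This failure is caused by the optimizer.

**Proposition 3.** *Under gradient flow from $a=0$, we have $\tau<\infty$ for every $W_0$.*

### 2.3 Only in-context repetition improves the odds

**In-context repetition.** Having $B$ copies multiplies the signal received by the weights by $B$, and leaves the initial velocity of the scores unchanged. It therefore favors the weights in the race. By (2), it divides $\tau_0$ by $\sqrt B$ and multiplies the critical length by $B^2$. By (3), failure has vanishing probability exactly when $B\gg\sqrt{T/d^3}$.

**Cross-sample repetition.** The probability $p$ enters $\tau_0$ through $\Gamma$, which agrees asymptotically with the speed-up $\sqrt{p^2d+(1-p)^2}$ obtained in [1]. It does not enter $\lambda$. Repetition across samples multiplies the force by $\Gamma^2$, but it also multiplies the random initial velocity by $\Gamma$, and together these amount to a change of time unit. Successful runs can be accelerated by a factor of nearly $\sqrt d$ while the same fraction of runs fails.

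**Batch size and initialization scale.** These divide in the same way. A larger fixed batch size only rescales time, whereas a smaller $\sigma$ makes emergence more likely.

## 3 Discussion

**Relation to earlier theory.** The closest work is [1], which treats this model under gradient flow from $W=0$, where the emergence time is deterministic. Gradient dynamics of related models are analyzed by Marion et al. [8], Yüksel et al. [9] and Varre et al. [10]. Nguyen and Reddy [11] derive long-tailed acquisition times for in-context learning from random initialization under gradient descent. The proof of Proposition 3 adapts the balance identity for linear networks [12].

The view of Adam as a signal-to-noise normalization goes back to [2, 5], and Barakat and Bianchi [6] established ODE limits. Hernandez Moreno and Cagnetta [7] use (1) to estimate time exponents for a linear table of logits, and Kunstner and Bach [13] obtain a square-root speed-up for sign descent on bigram models. The fourth root and the escape velocity found here come from the coupling between attention and weights, which those models lack. The failure also differs from the counterexamples of Reddi et al. [14], which exploit fluctuations of the second-moment estimate. Here that estimate is exact and the loss never increases.

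**How far does the result extend?** Theorem 2 concerns a single positional head, with the learning rate sent to zero first. For $p>0$ it gives the emergence time of attention, but we have not proved the subsequent collapse of the loss. Permanent failure uses the equal variances of the target coordinates, which make all weights decay at a common rate. With unequal variances, several heads or a finite learning rate, we expect a long but finite delay, as in (iv). We have not proved this.

**What does it suggest for Transformers?** With Adam and a fixed relevant position, [1] measure exponents of $0.29$ and $0.30$ in $T$. These are close to $1/4$, but the agreement is only suggestive, since their architecture and their dependence on $d$ differ from ours. We have run no experiments. A more discriminating test would record the fraction of seeds that succeed at long contexts, and check whether it responds to $B$ but not to $p$.

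---

# Appendix

## A Proof of Theorem 2

### A.1 Notation and scales

We write $\|\cdot\|_2$ for the $L^2$ norm over the data and $\circ$ for the entrywise product. Constants may depend on all fixed parameters. Every $o(\cdot)$ is uniform in time and in the indices. We write $X\prec Y$ if $X=O(d^{-c}Y)$ for some $c>0$. This relation absorbs powers of $\log d$.

We have $\Sigma=\operatorname{diag}(s_j)/d$, with $s_1=1+p(d-1)$ and $s_j=1-p$ for $j\ge2$. Hence $\sum s_j=d$, $\sum s_j^2=d\Gamma^2$ and $\|W^*\|_\Sigma=1$. Set
$$\nu_0=n^{-1/2},\quad h_0=B\nu_0,\quad t_*=\frac{\tau_0}{1+\lambda},\quad m_*=\frac1{\sqrt d\,t_*},\quad\mu=\frac{\sqrt{s_1}}\Gamma\in[1,\sqrt{s_1}].$$
The definitions (2) are equivalent to
$$\sqrt{b/d}\;\Gamma\tau_0=2\lambda,\qquad b\sqrt d\,\Gamma^2h_0\tau_0^2=2\sigma.\tag{4}$$
Assumption 3 gives $s_1\prec d$ and $s_1h_0\prec d^{-1/2}$. By (4), $h_0\lambda^2\asymp d^{-3/2}$ and $\mu/t_*\asymp(s_1h_0\sqrt d)^{1/2}+(s_1/d)^{1/2}$. Therefore
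$$s_1h_0(1+\lambda)^2\prec d^{-1/2},\qquad\mu\prec t_*,\qquad\mu m_*\prec d^{-1/2},\qquad\mu^2m_*\prec1.\tag{5}$$
Using (4) again, together with $\nu_0\le h_0$ and $1\prec\tau_0$, we get
$$\Gamma^2h_0\tau_0(1+\lambda)\asymp m_*,\qquad\Gamma/d\lesssim m_*,\qquad\nu_0\prec\nu_0\tau_0\lesssim m_*.\tag{6}$$

Conditionally on whether $z=e_1$, all tokens are jointly Gaussian. Let $\|X\|_*$ be the larger of the two conditional $L^2$ norms of $X$. Every Gaussian vector satisfies $\mathbb E|X|^4\le3(\mathbb E|X|^2)^2$. So, for $X$ and $Y$ linear in the tokens,
$$\|X^\top Y\|_2\le\sqrt3\,\|X\|_*\|Y\|_2.\tag{7}$$
Finally, the batch average $\hat X$ of a scalar $X$ satisfies
$$b\|\hat X\|_2^2=\|X\|_2^2+(b-1)(\mathbb EX)^2.\tag{8}$$

### A.2 The gradients and their second moments

Let $r=y-y^*$, and let $\xi=\nu_0\zeta$ be the mean of the distractors. Define
$$w=\sqrt d\max_{i,j}|W_{ij}|,\qquad\omega=\nu_0w,\qquad G=-r^\top W(z-\xi),\qquad Q(X)=y^{*\top}Xz .$$
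Since $\|y^*\|_*=1$, (7) gives $\|Q(X)\|_2\le\sqrt3\|X\|_\Sigma$. Direct computation gives
$$m:=\mathbb EG=\langle W^*-AW,W\rangle_\Sigma+\frac{1-A}{nd}\|W\|_F^2.\tag{9}$$

**Lemma 4.** *The flow satisfies $|\dot\Delta|\le2$ and*
$$\dot W_{ij}=c_{ij}\big[hs_jW^*_{ij}-\nu(1+h^2s_j)W_{ij}\big],\qquad\dot\Delta=\frac{(1+\kappa)\,m}{\|\hat G\|_2+\epsilon_a},\tag{10}$$
*where $c_{ij}>0$, $\epsilon_a=\epsilon ne^{-\Delta}/(1-A)^2$ and $0\le\kappa\le CA\sqrt d+B/n$. If $h\le H$ and $\omega\le1$, then*
$$\frac1{c_{ij}}=\sqrt{\frac{1+h^2s_j}b}\Big(1+O\big(\omega+\min(h^2s_1,s_1/d)\big)\Big)+\frac{d\epsilon}\nu,\tag{11}$$
$$\|G-Q(W)\|_2\le C(\nu_0+\omega)\|W\|_\Sigma.\tag{12}$$

*Proof.* **Weights.** The single-sample gradient is $g_{ij}=\nu r_iX$, where $X=hz_j+\zeta_j$ and $\|X\|_2^2=(1+h^2s_j)/d$. Its mean is $-\nu/d$ times the bracket in (10). So (10) holds with $1/c_{ij}=d(\|\hat g_{ij}\|_2+\epsilon)/\nu$.

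By Isserlis' formula and Assumption 2,
$$\|y_i^*X\|_2^2=\|X\|_2^2/d+2(1-p)h^2/d^3.$$
For $h\le H$ we have $\|y_i\|_*\le C\omega/\sqrt d$, so (7) gives $\|y_iX\|_2\le C\omega\|X\|_2/\sqrt d$. Also
$$\frac{(\mathbb E r_iX)^2}{\|X\|_2^2/d}\le\frac{2h^2s_j^2}{d(1+h^2s_j)}+\frac{2\omega^2(1+h^2s_j)}d\le2\min(h^2s_1,s_1/d)+C\omega^2 .$$
With (8), these estimates give (11).

**Scores.** The single-sample gradient of $a_T$ is $-A(1-A)G/B$. That of $a_1$ is $(1-A)G'/n$, where $G'=r^\top W(x_1-\bar x)$.

The vector $x_1-\xi$ is centered, is independent of $(z,\xi)$, and has covariance $(1-1/n)\mathrm{Id}/d$. Since $\xi-\bar x=-A(z-\xi)$, it follows that $\mathbb EG'=Am$ and
$$\|G'\|_2^2\ge\|W^\top r\|_2^2/(2d).$$
On the other hand, (7) gives $\|G\|_2\le C\|W^\top r\|_2$. By (8), $\|\hat G\|_2\le C\sqrt d\,\|\hat G'\|_2$. The formula for $\dot\Delta$ now follows from
$$\dot a_T=\frac m{\|\hat G\|_2+\epsilon_a},\qquad-\dot a_1=\frac m{\|\hat G'\|_2/A+(n/B)\epsilon_a}.$$
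Every coordinate of (1) has speed at most $1$, so $|\dot\Delta|\le2$.

Finally, $G-Q(W)=-y^{*\top}W\xi-y^\top W(z-\xi)$, and (7) gives (12). ∎

The vector field is locally Lipschitz wherever its denominators are positive. The estimates below keep them bounded away from zero on bounded time intervals, so the flow exists on every interval we consider.

Solving (10) as a linear equation in each entry gives
$$W=P\circ W_0+U\circ W^*,\qquad P_{ij}=e^{-\int_0^tc_{ij}\nu(1+h^2s_j)},\qquad U_{ij}=P_{ij}\int_0^t\frac{c_{ij}hs_j}{P_{ij}} .$$
The learned part of the overlap is
$$D=\langle W^*,U\circ W^*\rangle_\Sigma=d^{-2}\sum_{ij}s_jU_{ij}.$$
Suppose that $U_{ij}\asymp s_jI_j$ for numbers satisfying $I_1\le I_j$ and $s_jI_j\le s_1I_1$. Then $D\gtrsim\Gamma^2I_1$, so
$$U_{\max}\lesssim s_1I_1\lesssim\mu^2D,\qquad\|U\circ W^*\|_\Sigma^2\le U_{\max}D\lesssim\mu^2D^2.\tag{13}$$

### A.3 The initialization

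**Lemma 5.** *With probability $1-o(1)$,*
$$w(0)\le3\sigma\sqrt{\log d},\qquad\|W_0\|_\Sigma\le2\sigma,\qquad\|Q(W_0)\|_2=(1+o(1))\,\sigma/\sqrt d .$$

*Proof.* The first claim is a union bound. The second holds because $\|W_0\|_\Sigma^2$ has mean $\sigma^2$ and variance at most $2\sigma^4/d$.

For the third, let $M=W^{*\top}W_0$. Its columns are independent and its entries are $\mathcal N(0,\sigma^2/d)$. Isserlis' formula gives
$$\|Q(W_0)\|_2^2=pM_{11}^2+\frac{1-p}{d^2}\big[(\operatorname{tr}M)^2+\operatorname{tr}(M^2)+\|M\|_F^2\big].$$
The first term has mean $p\sigma^2/d=o(1/d)$. Both $\operatorname{tr}M$ and $\operatorname{tr}(M^2)$ are bounded in probability, the latter because the products $M_{jk}M_{kj}$, $j<k$, are centered and uncorrelated with variance $\sigma^4/d^2$. Lastly, $\|M\|_F^2$ is a sum of $d$ independent variables with mean $\sigma^2$ and variance at most $2\sigma^4$. ∎

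Put $\gamma=\lambda Z$ and fix $\delta_0\in(0,\frac12)$. From now on we assume the conclusions of Lemma 5, together with
$$\delta_0\le|Z|\le1/\delta_0,\qquad|\gamma+1|\ge\delta_0.$$
The density of $\gamma$ on $[-\frac32,-\frac12]$ is bounded uniformly in $\lambda$, so this event has probability $1-O(\delta_0)-o(1)$. The rest of the proof is deterministic. The theorem follows by letting $\delta_0\to0$ sufficiently slowly.

### A.4 Reducing the plateau to one dimension

Define
$$\bar c=\Big(\frac1{\sqrt b}+\frac{d\epsilon}\nu\Big)^{-1},\qquad q=e^{-\int_0^t\bar c\nu},\qquad f=\frac{e^\Delta}q,\qquad u=\frac1{\tau_0}\int_0^tf .$$
Here $q$ is the common decay factor of the weights, and $u$ will serve as a clock. Let $\bar u=(1+\lambda)\log^2d$ and $\epsilon'=\epsilon Td\le1/(Td)$. The next lemma puts no bound on the length of the time interval, which is what allows us to prove permanent failure.

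**Lemma 6.** *On any interval $[0,t]$ on which $u\le\bar u$ and $f\le4\bar u^2$, we have $h=o(q)$, $w\le Cq\sqrt{\log d}$ and*
$$\tau_0\dot\Delta=\chi\cdot\big(2\gamma+2u+o(1+\lambda+u)\big).\tag{14}$$
*Here $\chi\in(0,1]$, and $\chi=1-o(1)$ whenever $fq^2\ge\epsilon'$.*

*Proof.* We argue up to the first time that $w=q\log d$, and show that this time is not reached.

Since $h=h_0fq$, (5) gives $s_1h\prec q$. Hence $A\le\nu_0$, $\nu\sim\nu_0$ and $\bar c\sim\sqrt b$. By (11),
$$c_{ij}(1+h^2s_j)=\bar c+O(\omega+h^2s_1).$$
The definition of $q$ gives $\int_0^t\nu q\le C$. By (6), $\int_0^th\le h_0\tau_0\bar u\lesssim m_*\log^2d\prec1$. Therefore
$$\Big|\log\frac{P_{ij}}q\Big|\le C\nu_0\log d\int_0^t\nu q+C\nu_0\sup(s_1h)\int_0^th\le C\nu_0\log d\prec m_* .$$
It follows that
$$U_{ij}=(1+o(1))\,q\sqrt b\,s_jh_0\tau_0u,\qquad D=(1+o(1))\,q\sqrt b\,\Gamma^2h_0\tau_0u\lesssim qm_*\log^2d.\tag{15}$$

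By (13) and (5), $U_{\max}\prec q$ and $\|W-qW_0\|_\Sigma\prec qd^{-1/2}$. The first bound gives $w\le Cq\sqrt{\log d}$, so the stopping time is not reached. The second, with (12) and Lemma 5, gives
$$\|G\|_2=(1+o(1))\,q\sigma/\sqrt d.$$

The terms of (9) that are quadratic in $W$ are $O(\nu_0q^2)=o(qm_*)$. By Cauchy–Schwarz, replacing $P$ by $q$ changes $\langle W^*,P\circ W_0\rangle_\Sigma$ by $o(qm_*)$. Hence
$$m=q\sigma\Gamma Z/d+D+o(qm_*).$$
In particular $m=o(\|G\|_2)$, so (8) gives $\|\hat G\|_2=(1+o(1))q\sigma/\sqrt{bd}$.

Insert these estimates into (10), and use (4), $\kappa=o(1)$ and $\tau_0\sqrt d\,m_*=1+\lambda$. This yields (14) with $\chi=\|\hat G\|_2/(\|\hat G\|_2+\epsilon_a)$. The last claim follows from $\epsilon_a/\|\hat G\|_2\le C\epsilon'/(\sqrt d\,fq^2)$. ∎

Let $t_1\in(0,\infty]$ be the first time at which $u=\bar u$ or $fq^2=\epsilon'$. We have $df/du=\tau_0\dot\Delta+\tau_0\bar c\nu$, and the last term is $o(1)$ by (6). Integrating (14) with respect to $u$ gives, up to time $t_1$,
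$$\tau_0\dot u=f=1+2\gamma u+u^2+o\big((1+\lambda)u+u^2\big).\tag{16}$$
The right side is at most $2\bar u^2$, so the constraint $f\le4\bar u^2$ never binds before $t_1$.

### A.5 Failure: parts (iii) and (iv)

Suppose that $\gamma\le-1-\delta_0$. At $u=1/|\gamma|$, the right side of (16) equals $-1+\gamma^{-2}+o(1)<0$. Since $f>0$, we must have $u<1/|\gamma|$ up to time $t_1$.

**The case $\epsilon=0$.** Neither condition defining $t_1$ can occur, so Lemma 6 applies at all times. As $\nu\sim\nu_0$, the factor $q$ decays exponentially. Thus $h$ stays below $H$, and both $h$ and $W$ tend to $0$. The loss is non-increasing and tends to $\frac12$, which proves (iii).

**The case $\epsilon>0$.** For $u\le1$, the bracket in (14) is at most $-c(1+\lambda)$. So $\dot\Delta\le-c/t_*$ before $t_1$. Since $fq^2\le e^\Delta$, we get
$$t_1\le Ct_*\log(1/\epsilon')\le Ct_*\sqrt d.$$
By (5) and (6), $\nu_0t_1=o(1)$. Hence $q(t_1)=1-o(1)$ and $e^{\Delta(t_1)}\le2\epsilon'$.

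Let $t_2$ be the time at which $q=\epsilon'\sqrt T$. On $[t_1,t_2]$, as long as $u\le1$, (14) shows that $\Delta$ keeps decreasing. Consequently
$$f\le\frac{2\epsilon'}q\le\frac2{\sqrt T},\qquad u-u(t_1)\le\frac{2\epsilon'}{\tau_0}\int_{t_1}^t\frac1q\le\frac{C\epsilon'}{\tau_0\nu_0q(t)}=O(1/\tau_0).$$
So $u<1$ and Lemma 6 remain valid up to $t_2$, where $w\le\epsilon'\sqrt T\log d\le1$.

After $t_2$, as long as $e^\Delta\le4\epsilon'$, (10) moves each $\sqrt d\,W_{ij}$ towards a value of modulus at most $hs_1/\nu\le\epsilon'\sqrt T$. The bound on $w$ therefore persists, and $|m|\le Cw$ by (9). Each score has a mean gradient of modulus at most $A|m|$, and $A\le4\nu_0h_0\epsilon'$. Hence
$$|\dot\Delta|\le2A|m|/\epsilon\le Ch_0(\log d)\,\epsilon'^2/\epsilon=o(\epsilon T^2d^2).$$
Before emergence, $\Delta$ must gain at least $\log2$ under this speed limit. This proves (iv).

### A.6 Success: part (i)

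Suppose that $\gamma\ge-1+\delta_0$.

**Time spent on the plateau.** We have
$$1+2\gamma u+u^2\ge c\big(1+(1+\lambda)u+u^2\big).$$
For $\gamma>0$ this follows from $\gamma\ge\delta_0\lambda$. For $\gamma<0$, the left side is at least $\delta_0(1+u^2)$, and $\lambda\le1/\delta_0$.

So (16) reads $\tau_0\dot u=f=(1+o(1))(1+2\gamma u+u^2)$. In particular $f\ge c$, $t_1=O(\tau_0)$ and $q(t_1)=1-o(1)$. The stop at $t_1$ is therefore caused by $u=\bar u$. The part of the integral defining $\Theta$ beyond $\bar u$ is $O(1/\bar u)$, whereas $\Theta(\gamma)\ge1/(1+|\gamma|)\ge c/(1+\lambda)$. Thus
$$t_1=(1+o(1))\,\tau_0\Theta(\gamma)\gtrsim t_* .$$
At this time $\Delta>0$, and $D\asymp m_*\log^2d$ by (15). It remains to prove that $\tau-t_1=o(t_*)$.

**Take-off.** Consider times $t_1\le t\le\min(\tau,t_1+t_*)$, up to the first time that $\omega$ reaches a small constant. By (11), $c_{ij}\asymp(1+h^2s_j)^{-1/2}$ on all of $[0,t]$. Put
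$$I_j=\int_0^t\frac h{\sqrt{1+h^2s_j}},$$
so that $I_1\le I_j$ and $s_jI_j\le s_1I_1$. By (5) and (6),
$$-\log P_{ij}\lesssim\nu_0\tau_0+\nu_0s_1I_1,\qquad\nu_0s_1I_1\lesssim h_0s_1\tau_0\lesssim\mu^2m_*\prec1.$$
So $P_{ij}=1-o(1)$ and $U_{ij}\asymp s_jI_j$. Hence $\omega\lesssim\nu_0\sqrt{\log d}+\nu_0s_1I_1=o(1)$, and the stop on $\omega$ is not reached.

Each $I_j$ increases in time, so $D\gtrsim m_*\log^2d$ throughout. By (13), $\nu_0s_1I_1\lesssim h_0s_1D=o(D)$. With (6), this shows that $A$, $\omega$ and $\max(1-P_{ij})$ are all $o(D)$. Also $AU_{\max}=o(1)$ and $\langle W^*,W_0\rangle_\Sigma=O(m_*)=o(D)$. Now (9), (12) and (13) give
$$m\ge D-o(D)-CA(1+U_{\max}D)=(1-o(1))D,\qquad\|G\|_2\lesssim d^{-1/2}+\mu D .$$
So $\Delta$ increases and $\epsilon_a\le d^{-1/2}$. By (10) and $\mu\prec t_*$,
$$\dot\Delta\gtrsim\min(\sqrt d\,D,\,1/\mu)\gtrsim(\log^2d)/t_* .$$
The remaining distance is at most $\log(H/h_0)=O(\log d)$. Therefore $\tau-t_1=O(t_*/\log d)$.

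Up to time $\tau$ we have $\|y\|_2\le C\omega=o(1)$, so $L=\frac12+o(1)$. This proves (i).

### A.7 Collapse of the loss: part (ii)

Let $p=0$, so that every $s_j=1$, and put $I=\int_0^th/\sqrt{1+h^2}$. Stop at the first time that
$$AU_{\max}=1-\delta,\qquad\text{or}\qquad A=(\log d)^{-3/4},\qquad\text{or}\qquad t=\tau+t_* .$$
By A.6, this happens after $\tau$.

**All entries grow together.** Let $E=W^*-AW$, and write $E_i,W_i$ for rows. Since $Aw(0)=o(1)$, we have $E_{ij}=(1-AU_{ij}+o(1))W^*_{ij}$. Isserlis' formula and (8) give exactly
$$b\Big(\frac1{c_{ij}}-\frac{d\epsilon}\nu\Big)^2=(1+h^2)(|E_i|^2+\nu^2|W_i|^2)+(b+1)(hE_{ij}-\nu W_{ij})^2 .$$
As $|E_i|\ge\delta/2$, we get $c_{ij}\le C/\sqrt{1+h^2}$. Hence $U_{ij}\le CI=O(\tau_0)$ and $\omega=o(1)$. Substituting back,
$$c_{ij}=\frac{(1+o(1))\sqrt b}{R_i\sqrt{1+h^2}},\qquad R_i^2=\frac1d\sum_j(1-AU_{ij})^2 .$$
The entries of $U$ obey
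$$\dot U_{ij}=c_{ij}\big[h(1-AU_{ij})-\nu U_{ij}\big].$$
At a largest entry, $1-AU_{ij}\le R_i$. At a smallest entry, $1-AU_{ij}\ge R_i$. So for almost every time,
$$\dot U_{\max}\le(1+o(1))\sqrt b\,\dot I,\qquad\dot U_{\min}\ge(1-o(1))\sqrt b\,\dot I-C\nu_0U_{\min}.$$
Since $\nu_0\tau_0=o(1)$, all entries satisfy $U_{ij}=(1+o(1))\sqrt b\,I$.

**The stop occurs at $AU_{\max}=1-\delta$.** From $|\dot\Delta|\le2$ we get $I\ge\frac12\operatorname{arcsinh}h-o(1)$. If $A=(\log d)^{-3/4}$, then $h\ge\sqrt nA$ forces $I\gtrsim\log d$ and $AU_{\max}>1$, which is impossible.

For $t\ge\tau$, the same inequality gives $I\ge c$. Moreover
$$1-P_{ij}\le\int_0^tc_{ij}(\nu+hA)\le C\nu_0\tau_0+C(\log d)^{-3/4}I=o(I).$$
Consequently $\langle E,P\circ W_0\rangle_\Sigma=o(I)$, while $\langle E,U\circ W^*\rangle_\Sigma\ge(\delta-o(1))\sqrt b\,I$. By (9), $m\ge\delta I/2$. By (7), $\|G\|_2\le C\|r\|_2\|W\|_\Sigma\le CI$.

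So $\dot\Delta\ge c$ after time $\tau$, with $c$ independent of $\delta_0$. Since $\Delta\le\log n$ before the stop, the stop occurs within time $O(\log d)=o(t_*)$ of $\tau$. It must therefore be caused by $AU_{\max}=1-\delta$. At that time,
$$L=\frac1{2d}\sum_i\big(|E_i|^2+\nu^2|W_i|^2\big)=\frac{\delta^2}2+o(1)<\delta .$$
The loss is non-increasing, so (ii) follows. This completes the proof of Theorem 2. ∎

## B Proofs of the two propositions

### B.1 From Adam to the Adam flow

This is a standard averaging argument, in the spirit of [6]. Let $\rho=1-\beta_2$ and work coordinatewise. Stop the iterates when they leave a compact neighborhood of the trajectory on which $S(\theta)=\|\hat g(\theta)\|_2+\epsilon\ge2c$. On this set, all moments of $\hat g$ are bounded, and $\nabla L$ and $S$ are Lipschitz.

Let $M_k$ and $V_k$ be Adam's bias-corrected first and second moments. The weight of step $l$ is at most $\beta_1^{k-l}$ in $M_k$ and at least $\rho\beta_2^{k-l}$ in $V_k$. By Cauchy–Schwarz, $|M_k|\le C\rho^{-1/2}\sqrt{V_k}$. The first $1/\rho$ steps therefore move $\theta$ by $O(\eta\rho^{-3/2})=o(1)$.

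For later $k$, the difference $V_k-\|\hat g(\theta_{k-1})\|_2^2$ is a weighted sum of martingale differences with variance $O(\rho)$, plus a lag error $O(\eta\rho^{-3/2})$. So the event $\sqrt{V_k}+\epsilon<c$ has probability $O(\rho)$. Using the bound $C\rho^{-1/2}$ on that event, we obtain, uniformly in $k$,
$$\mathbb E\Big|\frac{M_k}{\sqrt{V_k}+\epsilon}-\frac{M_k}{S(\theta_{k-1})}\Big|\to0 .$$

The weights in $M_k$ decay geometrically and $\theta$ moves by $o(1)$ per step. Exchanging the order of summation thus replaces $\eta\sum_lM_l/S(\theta_{l-1})$ by $\eta\sum_l\hat g_l/S(\theta_{l-1})$, with an error tending to zero in probability. Replacing $\hat g_l$ by its conditional mean costs a martingale of variance $O(\eta)$. Hence
$$\theta_k=\theta_0-\eta\sum_{l<k}\frac{\nabla L(\theta_l)}{S(\theta_l)}+o_{\mathbb P}(1),$$
uniformly for $k\le t/\eta$ up to the stop. Grönwall's inequality gives Proposition 1 and shows that the stop occurs with vanishing probability. ∎

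### B.2 Gradient flow always succeeds

Under gradient flow, the mean gradients computed in Lemma 4 and formula (9) give
$$\dot\Delta=\frac T{Bn}A(1-A)\,m,\qquad\frac12\frac d{dt}\|W\|_F^2=Am-\frac{1-A}{nd}\|W\|_F^2.\tag{17}$$
Since $1/(1-A)=1+(B/n)e^\Delta$, the quantity
$$\frac12\|W\|_F^2-\frac{Bn}T\Big(\Delta+\frac Bne^\Delta\Big)$$
is non-increasing.

Suppose that $\Delta$ is bounded above. Then $W$ is bounded and $\Delta$ is bounded below, so the trajectory accumulates at a critical point of $L$ with $0<A<1$. At that point, (17) forces $m=0$ and then $W=0$. But $\nabla_WL=-AW^*\Sigma\ne0$ at $W=0$, a contradiction. So $\Delta$ is unbounded above and $\tau<\infty$, which proves Proposition 3. ∎
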